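# Recovering a probability measure from its spatial rank on a set that carries it

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probability measure $P$ on $\mathbb R^n$ is known to be recoverable from its spatial rank $R_P$ when $R_P$ is given on the whole space. We show that it suffices to know $R_P$ on a Borel set $E$ with $P(E)=1$, however small, provided that $n\ge2$ and $P$ has a finite moment of order $\beta_n=(n-1)/(2n)$. The measure may be singular or atomic. It is obtained as the weak limit of the solutions of explicit finite-dimensional problems. The result also holds in infinite-dimensional separable Hilbert spaces, with $\beta_\infty=1/2$. The exponent is optimal for every $2\le n\le\infty$: for each $0<p<\beta_n$, there are two distinct probability measures with finite $p$th moments whose spatial ranks agree on the union of their supports. In $\mathbb R^n$, when $E$ has positive upper Lebesgue density $P$-almost everywhere, we also give an inversion formula that needs no moment and reduces to the known one for $E=\mathbb R^n$.

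**MSC2020 subject classifications:** Primary 62E10, 62H05; secondary 31B20, 42A82, 47B35.

**Keywords and phrases:** Spatial ranks, Characterization of distributions, Energy distance, Mellin transform, Wiener–Hopf factorization.

## 1. Introduction

A distribution function on the real line only has to be known where the mass lies. To see this, let $F_P$ be the distribution function of $P$ and let $R_P(x)=F_P(x)+F_P(x-)-1$ be the centered rank. The product rule for functions of bounded variation gives
$$d\big((F_P-F_Q)^2\big)=(R_P-R_Q)\,d(P-Q).$$
Hence $P=Q$ as soon as $R_P=R_Q$ holds $(P+Q)$-almost everywhere. This form of identifiability is the relevant one for statistics of Cramér–von Mises type, which evaluate ranks at the observations only; see [5] for such tests and a multivariate version.

In several dimensions, the counterpart of the centered rank is the *spatial rank*
$$R_P(x)=\int_{y\ne x}\frac{x-y}{|x-y|}\,dP(y),$$
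which underlies the geometric quantiles of Chaudhuri [4]. Koltchinskii [9] proved that the map $R_P$ determines $P$. Konen [10, Theorem 2.4] made this explicit: every Borel probability measure on $\mathbb R^n$ satisfies, in the sense of tempered distributions,
$$P=\mathscr L_nR_P:=\gamma_n(-\Delta)^{\frac{n-1}2}\nabla\cdot R_P,\qquad \gamma_n^{-1}=2^n\pi^{\frac{n-1}2}\Gamma\big(\tfrac{n+1}2\big).\tag{1}$$
More recently, the spatial depth $1-|R_P|$ was shown to characterize $P$ as well [8].

These results use the rank away from the support of $P$. For even $n$ the operator $\mathscr L_n$ is non-local. For odd $n$ it is local, so that $R_P$ on an open set determines $P$ there [10, Proposition 8.1]. It still cannot be applied when $R_P$ is known only on a curve, a fractal or a countable set carrying $P$.

The closest results with restricted data come from the study of gradient flows. Boufadène and Vialard [3] showed, in odd dimensions, that equality of $R_P$ and $R_Q$ on the support of $P$ forces $P=Q$ in the interior of that support. Rosenzweig, Slepčev and Wang [16, Theorem 1.4(i) with $q=1$] showed in all finite dimensions that $P=Q$ if the ranks agree $P$-almost everywhere, $P$ is absolutely continuous, and both measures have first moments.

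We consider measures with no regularity at all. The data are a Borel set $E$, known to satisfy $P(E)=1$, and the restriction of $R_P$ to $E$. The knowledge that $P(E)=1$ cannot be dropped, since $\delta_0$ and all symmetric laws have the same rank at $0$. For $2\le n\le\infty$, we prove that these data always determine $P$ among the measures with a finite moment of order $p>0$ **if and only if**
$$p\ \ge\ \frac12-\frac1{2n}.$$
In that range we reconstruct $P$. The procedure is the same in odd, even and infinite dimension, although (1) has no meaning in the last case. We also extend (1), with no moment assumption, to sets $E\subset\mathbb R^n$ that are thick at $P$-almost every point.

Section 2 states the results, and Sections 3 and 4 collect notations and classical tools. Section 5 proves the positivity property from which the exponent arises. The reconstruction is carried out in Section 6 and the counterexamples are built in Section 7. Thick sets are treated in Section 8. Two auxiliary lemmas are proved in Appendix A.

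## 2. Main results

Let $\mathbb H$ be a real separable Hilbert space of dimension $n\in\{2,3,\dots,\infty\}$, identified with $\mathbb R^n$ when $n<\infty$. Put
$$\beta=\beta_n:=\frac12-\frac1{2n},\qquad \beta_\infty:=\frac12 .$$
We write $\mathcal P_p$ for the set of Borel probability measures $P$ on $\mathbb H$ with $\int|x|^p\,dP<\infty$. A *carrier* of $P$ is a Borel set $E$ with $P(E)=1$.

**Definition 2.1.** *Let $K(x)=x/|x|$ for $x\neq0$, let $K(0)=0$, and let $v(x)=|x|^{2\beta}K(x)$. The spatial rank and the weighted radial rank of a finite signed measure $\sigma$ are*
$$R_\sigma(x)=\int K(x-y)\,d\sigma(y),\qquad \rho_\sigma(x)=\big(v(x),R_\sigma(x)\big).$$

**Theorem 2.2 (Recovery from a carrier).** *Let $2\le n\le\infty$, let $P\in\mathcal P_\beta$, and let $E$ be a carrier of $P$. Choose a sequence $(x_i)$ in $E$, repetitions allowed, such that the points $(x_i,R_P(x_i))\in\mathbb H\times\mathbb H$ are dense in the graph of $R_P|_E$. Let $E_N=\{x_1,\dots,x_N\}$. For each $N$ there is exactly one probability measure $P_N$ on $E_N$ such that*
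$$\rho_{P_N}(x)-\rho_P(x)=\max_{E_N}\,(\rho_{P_N}-\rho_P)\quad\text{at every atom $x$ of }P_N.\tag{2}$$
*Moreover, $P_N$ converges weakly to $P$.*

Such a sequence exists by separability, and its choice involves $R_P|_E$ only. Since $\rho_{P_N}$ is linear in the weights of $P_N$, (2) is a linear complementarity problem with at most $N$ unknown weights. Its only input is the points $x_i$ and the numbers $\rho_P(x_i)$.

**Theorem 2.3 (Uniqueness and stability).** *Let $2\le n\le\infty$. For $P,Q\in\mathcal P_\beta$, the quantity*
$$D(P,Q):=\int(\rho_Q-\rho_P)\,d(P-Q)$$
*is finite and non-negative, and $\sqrt D$ is a metric on $\mathcal P_\beta$. In particular, if the radial components of $R_P$ and $R_Q$ agree $|P-Q|$-almost everywhere, then $P=Q$. If $n<\infty$, every Schwartz function $\psi$ satisfies*
$$\Big|\int\psi\,dP-\int\psi\,dQ\Big|^2\le C_\psi\,D(P,Q),$$
*where $C_\psi$ depends on $\psi$ and $n$ only.*

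**Theorem 2.4 (Optimality).** *Let $2\le n\le\infty$ and $0<p<\beta_n$. There are mutually singular $P,Q\in\mathcal P_p$ such that $R_P=R_Q$ at every point of $\operatorname{supp}P\cup\operatorname{supp}Q$.*

Thus the critical moment has order $1/4$ in the plane and $1/3$ in $\mathbb R^3$. Dimension one is the only dimension in which arbitrary carriers need no tail condition.

Let us explain the origin of the exponent. Suppose that $\sigma=P-Q$ has a first moment. The classical virial argument tests $R_\sigma$ against the field $x$ and gives
$$\int(x,R_\sigma(x))\,d\sigma(x)=\frac12\iint|x-y|\,d\sigma(x)\,d\sigma(y).$$
The right-hand side is a negative multiple of the energy distance of Székely and Rizzo [17], which separates measures, also in Hilbert spaces (Lyons [13]). To reach heavier tails, we replace $x$ by the more slowly growing field $v$. The resulting kernel is no longer translation invariant, and the main work is to show that it keeps its sign. For radial fields of lower positive degree the sign is lost at high frequencies, and we turn this loss into counterexamples.

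For the last result, let $2\le n<\infty$. Put $\alpha=1$ if $n$ is even and $\alpha=2$ if $n$ is odd. Then $\mathscr L_n=(-\Delta)^{\alpha/2}\mathscr D_n$, where
$$\mathscr D_n:=\gamma_n(-\Delta)^{\frac{n-1-\alpha}2}\nabla\cdot$$
is a differential operator of order $n-\alpha$. Let $G_\alpha$ be the Riesz kernel of Section 4.2. For measurable $f\geq0$, define
$$\operatorname{Env}f(x):=\inf\big\{(G_\alpha*\nu)(x):\ \nu\text{ a finite positive measure},\ G_\alpha*\nu\ge f\text{ a.e.}\big\}.$$

**Theorem 2.5 (Thick sets).** *Let $2\le n<\infty$ and let $P$ be any Borel probability measure on $\mathbb R^n$. Let $E$ be a Borel set such that $\limsup_{r\to0}r^{-n}|E\cap B_r(x)|>0$ for $P$-almost every $x$. Then $\mathbb I_E\,\mathscr D_nR_P$ is determined almost everywhere by $R_P|_E$, and*
$$P=(-\Delta)^{\alpha/2}\operatorname{Env}\big(\mathbb I_E\,\mathscr D_nR_P\big)\tag{3}$$
*as tempered distributions. If $n\ge4$, then $P$ is the only probability measure, carried by $E$ or not, whose rank equals $R_P$ almost everywhere on $E$.*

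The hypothesis holds for every open carrier. It holds for every carrier if $P$ is absolutely continuous. For $E=\mathbb R^n$, formula (3) is (1). For $n\ge4$, the last assertion removes the moment assumptions from the result of [16] quoted above.

## 3. Notations

- The inner product and norm of $\mathbb H$ are $(\cdot,\cdot)$ and $|\cdot|$. The open ball with center $x$ and radius $r$ is $B_r(x)$.
- For $A\subset\mathbb R^n$, $|A|$ is the Lebesgue measure and $\mathbb I_A$ the indicator. "Almost everywhere" refers to Lebesgue measure unless another measure is named.
- The surface measure on $S^{n-1}$ is $d\theta$, with total mass $s_n$. The uniform probability measure on $rS^{n-1}$ is $\omega_r$.
- $\mathcal M$ is the space of finite real signed measures $\sigma$ on $\mathbb H$ with $\int|x|^\beta d|\sigma|<\infty$.

We will use the elementary inequality
$$|K(x)-K(x')|\le2\min\big(1,|x-x'|/|x|\big),\qquad x\ne0,\ x'\in\mathbb H.\tag{4}$$

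## 4. Brief review of spherical harmonics and Riesz potentials

In this section $2\le n<\infty$.

### 4.1. Spherical harmonics and the Gamma function

Let $Y$ be a spherical harmonic of degree $\ell$ and let $f\in C^\ell[-1,1]$. The Funk–Hecke and Rodrigues formulas [1, Chapter 2] give
$$\int_{S^{n-1}}f\big((\theta,\theta')\big)Y(\theta')\,d\theta'=\frac{2\pi^{\frac{n-1}2}\,Y(\theta)}{2^\ell\,\Gamma(\ell+\frac{n-1}2)}\int_{-1}^1f^{(\ell)}(t)(1-t^2)^{\ell+\frac{n-3}2}dt.\tag{5}$$

Put $\Phi(z)=\Gamma(\frac z2)/\Gamma(\frac{z+n+1}2)$. This function has no non-real zeros or poles, and $1/\Phi$ is holomorphic on $\operatorname{Re}z\ge-1$. By [14, §5.7],
$$\frac{\Phi'(z)}{\Phi(z)}=\sum_{j\ge0}\Big(\frac1{z+2j+n+1}-\frac1{z+2j}\Big).\tag{6}$$
By [14, §5.11], uniformly as $|z|\to\infty$ in $\operatorname{Re}z\ge-1$,
$$\Phi(z)\sim(z/2)^{-\frac{n+1}2},\qquad \frac{\Phi'(z)}{\Phi(z)}=-\frac{n+1}{2z}+O(|z|^{-2}).\tag{7}$$

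### 4.2. Riesz potentials

For $0<s<n$, let
$$G_s(x)=\frac{\Gamma(\frac{n-s}2)}{2^s\pi^{n/2}\Gamma(\frac s2)}\,|x|^{s-n}.$$
Then $G_s*G_{s'}=G_{s+s'}$ if $s+s'<n$, and $-\Delta G_s=G_{s-2}$ if $s>2$ [12, Chapter I].

The Lévy process $X$ with generator $-(-\Delta)^{\alpha/2}$ has potential kernel $G_\alpha$. For a Borel set $A$, let $T_A=\inf\{t>0:X_t\in A\}$. We use three facts from [2, Chapters I, II and VI].

- **(a)** For a finite positive measure $\nu$, the map $t\mapsto(G_\alpha*\nu)(X_t)\in[0,\infty]$ is almost surely right-continuous, and $\mathbb E^x[(G_\alpha*\nu)(X_{T_A});T_A<\infty]\le(G_\alpha*\nu)(x)$.
- **(b)** $\mathbb P^y(T_A=0)\in\{0,1\}$ for every $y$.
- **(c)** Hunt's switching identity holds for all $x,y$:
$$\mathbb E^x[G_\alpha(X_{T_A}-y);T_A<\infty]=\mathbb E^y[G_\alpha(X_{T_A}-x);T_A<\infty].$$

## 5. A positive quadratic form attached to spatial ranks

For $x\ne0$, let
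$$q(x,y)=1-\big(K(x),K(x-y)\big),\qquad k(x,y)=|x|^{2\beta}q(x,y),$$
and let $k(0,y)=0$. Since $q(x,y)=(K(x),K(x)-K(x-y))$, inequality (4) yields
$$0\le q(x,y)\le2\min(1,|y|/|x|),\qquad 0\le k(x,y)\le2\min(|x|,|y|)^{2\beta}\le2|x|^\beta|y|^\beta.\tag{8}$$
The bilinear form
$$\mathcal B(\mu,\nu)=\iint k(x,y)\,d\mu(x)\,d\nu(y)$$
is therefore absolutely convergent on $\mathcal M\times\mathcal M$. As $P-Q$ has total mass zero, Fubini's theorem gives
$$\mathcal B(\mu,P-Q)=\int(\rho_Q-\rho_P)\,d\mu,\qquad \mu\in\mathcal M,\quad P,Q\in\mathcal P_\beta.\tag{9}$$
The kernel $k$ is discontinuous on the diagonal. Its symmetric part
$$k^{\rm s}(x,y)=\tfrac12\Big(|x|^{2\beta}+|y|^{2\beta}-\big(v(x)-v(y),K(x-y)\big)\Big)$$
is continuous everywhere, because $v$ is continuous and $K$ is bounded. This is what allows singular measures and atoms.

**Proposition 5.1.** *Let $2\le n\le\infty$.*

1. *We have $\mathcal B(\sigma,\sigma)\ge0$ for all $\sigma\in\mathcal M$. Hence $\|\sigma\|:=\mathcal B(\sigma,\sigma)^{1/2}$ is a seminorm.*
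2. *If $n<\infty$ and $\psi$ is a Schwartz function, then $|\int(\psi-\psi(0))\,d\sigma|^2\le C_\psi\|\sigma\|^2$ for all $\sigma\in\mathcal M$.*
3. *If $P_N,P\in\mathcal P_\beta$ and $\|P_N-P\|\to0$, then $P_N\to P$ weakly.*

For finite $n$, we diagonalize $\mathcal B$ by the Mellin transform and spherical harmonics, as is done for Hardy–Rellich inequalities in [18]. The next two lemmas are proved in Appendix A.

**Lemma 5.2.** *Let $2\le n<\infty$, let $0<\operatorname{Re}w<1$, and let $Y$ be a spherical harmonic of degree $\ell$. For $x\ne0$,*
$$\int_{\mathbb R^n}q(x,y)\,|y|^{-w}\,Y(K(y))\,\frac{dy}{|y|^n}=M_\ell(w)\,|x|^{-w}\,Y(K(x)),$$
*where $M_\ell(w)=C_n(1-w)\,\Phi(\ell-w)\,\Phi(\ell-1+w)$ and $C_n>0$ depends on $n$ only.*

**Lemma 5.3.** *Let $\tau>0$ and $h(t)=\tau/(t^2+\tau^2)$. For $t>1$,*
$$\sum_{j\ge0}(-1)^jh(t+j)\le\tfrac12h(t-1).$$

The following lemma identifies the critical exponent.

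**Lemma 5.4.** *Let $2\le n<\infty$.*

1. *There is $c>0$ such that $\operatorname{Re}M_\ell(\beta+i\tau)\ge c(1+\ell+|\tau|)^{-n-3}$ for all $\ell\ge0$ and $\tau\in\mathbb R$.*
2. *If $0<b<\beta$, then $\operatorname{Re}M_0(b+i\tau)<0$ for all large $|\tau|$.*

**Proof of Lemma 5.4.** By conjugation and continuity we may take $\tau>0$. Let $0<b<1/2$ and let $h$ be as in Lemma 5.3. By (6),
$$H(t):=\operatorname{Im}\frac{\Phi'}{\Phi}(t+i\tau)=\sum_{j\ge0}\big(h(t+2j)-h(t+2j+n+1)\big).$$
The number $M_\ell(b+i\tau)$ is a positive multiple of
$$(1-b-i\tau)\,\frac{\Phi(\ell-1+b+i\tau)}{\Phi(\ell-b+i\tau)},$$
and $1-b-i\tau$ has argument $-\frac\pi2+\int_0^{1-b}h$. Therefore
$$\operatorname{Re}M_\ell(b+i\tau)=|M_\ell(b+i\tau)|\sin\vartheta,\qquad \vartheta=\int_0^{1-b}h(t)\,dt-\int_{\ell-1+b}^{\ell-b}H(t)\,dt.\tag{10}$$

1\. Take $b=\beta$ and put $J_m=\int_{m-1+\beta}^{m-\beta}h$. Since $h$ is even and decreases on $[0,\infty)$, we have $J_0=J_1\ge J_2\ge\cdots$, and $\sum J_m<\infty$. The last integral in (10) equals
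$$\Sigma:=\sum_{j\ge0}(J_{\ell+2j}-J_{\ell+2j+n+1})\ge0.$$
Hence $\vartheta<\pi/2$.

We claim that $\Sigma\le\frac{n+1}2J_1$. For odd $n$, the series telescopes to $\frac{n+1}2$ terms, each at most $J_1$. For even $n$, we integrate Lemma 5.3 over $[\ell+n-1+\beta,\ell+n-\beta]\subset(1,\infty)$ and obtain
$$\Sigma=\sum_{j=0}^{n/2-1}J_{\ell+2j}+\sum_{j\ge0}(-1)^jJ_{\ell+n+j}\le\frac n2J_1+\frac12J_{\ell+n-1}\le\frac{n+1}2J_1.$$

The definition of $\beta$ says precisely that $\frac{n+1}2=\frac{1-\beta}{1-2\beta}$. Since $J_1=\int_\beta^{1-\beta}h\le(1-2\beta)h(\beta)$, it follows that
$$\vartheta\ge\int_0^\beta h-\frac\beta{1-2\beta}J_1\ge\int_0^\beta\big(h(t)-h(\beta)\big)dt=\arctan\frac\beta\tau-\frac{\beta\tau}{\beta^2+\tau^2}.$$
The last expression is positive and continuous in $\tau$. It tends to $\pi/2$ as $\tau\to0$ and is asymptotic to $\frac23\beta^3\tau^{-3}$ as $\tau\to\infty$. Thus $\sin\vartheta\ge c(1+\tau)^{-3}$, uniformly in $\ell$.

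By (7) and the continuity of $1/\Phi$, we have $|1/\Phi(z)|\le C(1+|z|)^{(n+1)/2}$ on $\operatorname{Re}z\ge-1$. Hence $|M_\ell(\beta+i\tau)|\ge c(1+\tau)(1+\ell+\tau)^{-n-1}$, and the bound follows from (10).

2\. Take $\ell=0$. By (7), $\tau H(t)\to\frac{n+1}2$ uniformly on $[-1,0]$ as $\tau\to\infty$. Consequently
$$\tau\vartheta\to(1-b)-\tfrac{n+1}2(1-2b)=n(b-\beta)<0.$$
For large $\tau$, the angle $\vartheta$ is negative and close to zero. Since $M_0(b+i\tau)\ne0$, (10) gives the claim. ■

**Proof of Proposition 5.1.** *(A) Finite dimension.* Identify $\mathcal C=\mathbb R^n\setminus\{0\}$ with $\mathbb R\times S^{n-1}$ through $x=e^t\theta$, and put $dm=dx/|x|^n=dt\,d\theta$. Let $Y$ range over a real orthonormal basis of spherical harmonics, with $\ell$ the degree of $Y$. For a finite signed measure $\nu$ on $\mathcal C$, set
$$\widehat\nu(\tau,Y)=\int e^{i\tau t}Y(\theta)\,d\nu .$$
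For a function $f$, write $\widehat f$ for the transform of $f\,dm$, extended to $L^2(m)$ by Plancherel's theorem.

By (8), the kernel $k(x,y)/(|x||y|)^\beta=(|x|/|y|)^\beta q(x,y)$ is bounded by $2e^{-\beta|t-t'|}$ when $|x|=e^t$ and $|y|=e^{t'}$. By Schur's test, it defines a bounded operator $T$ on $L^2(m)$. Lemma 5.2 and Fourier inversion show that
$$\widehat{Tf}(\tau,Y)=M_\ell(\beta+i\tau)\,\widehat f(\tau,Y)$$
when $f$ is the product of a Schwartz function of $t$ and a spherical harmonic. By density, this holds for all $f\in L^2(m)$. For real $f$ we obtain
$$\iint\frac{k^{\rm s}(x,y)}{|x|^\beta|y|^\beta}f(x)f(y)\,dm(x)\,dm(y)=\frac1{2\pi}\sum_Y\int_{\mathbb R}\operatorname{Re}M_\ell(\beta+i\tau)\,|\widehat f(\tau,Y)|^2d\tau.\tag{11}$$

Let $\sigma\in\mathcal M$. Then $\nu=|x|^\beta\sigma$ is a finite signed measure on $\mathcal C$. Choose non-negative $f_j^\pm\in C_c(\mathcal C)$ such that $f_j^\pm dm\to\nu^\pm$ against bounded continuous functions on $\mathcal C$. The four product measures then converge weakly too. Apply (11) to $f_j=f_j^+-f_j^-$.

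The kernel on the left is bounded and continuous on $\mathcal C^2$, and $k$ vanishes when either argument is $0$. So the left side tends to $\mathcal B(\sigma,\sigma)$. Also $\widehat f_j\to\widehat\nu$ pointwise. Lemma 5.4 and Fatou's lemma give
$$\mathcal B(\sigma,\sigma)\ge c\sum_Y\int_{\mathbb R}(1+\ell+|\tau|)^{-n-3}|\widehat\nu(\tau,Y)|^2d\tau.\tag{12}$$
This proves part 1.

For a Schwartz function $\psi$, let $g(t,\theta)=e^{-\beta t}(\psi(e^t\theta)-\psi(0))$. This function and all its derivatives on the cylinder are $O(e^{-\beta|t|})$. Hence $\sum_Y\int(1+\ell+|\tau|)^r|\widehat g|^2d\tau<\infty$ for every $r$, and the Fourier expansion of $g$ converges absolutely and uniformly. Integrating it against $\nu$ yields
$$\int(\psi-\psi(0))\,d\sigma=\int g\,d\nu=\frac1{2\pi}\sum_Y\int_{\mathbb R}\widehat g(\tau,Y)\,\overline{\widehat\nu(\tau,Y)}\,d\tau.$$
Part 2 follows from the Cauchy–Schwarz inequality and (12). Part 3 follows from part 2, because Schwartz functions determine weak convergence of probability measures to a probability measure.

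*(B) Infinite dimension.* Here $k^{\rm s}(x,y)=\frac12(|x|+|y|-|x-y|)$ is the kernel of the energy distance. We give the standard Gaussian mixture argument, since only moments of order $1/2$ are available.

For $t>0$, the Gaussian kernel is positive definite. So there is a continuous map $\varphi_t$ from $\mathbb H$ to the unit sphere of a Hilbert space with $\langle\varphi_t(x),\varphi_t(y)\rangle=e^{-t|x-y|^2}$. The identity $2\sqrt\pi|z|=\int_0^\infty(1-e^{-t|z|^2})t^{-3/2}dt$ gives
$$4\sqrt\pi\,k^{\rm s}(x,y)=\int_0^\infty\langle\varphi_t(x)-\varphi_t(0),\varphi_t(y)-\varphi_t(0)\rangle\,t^{-3/2}dt.$$
By Cauchy–Schwarz, the integral of the absolute value is at most $4\sqrt\pi\,|x|^{1/2}|y|^{1/2}$. Fubini's theorem therefore applies, and
$$4\sqrt\pi\,\mathcal B(\sigma,\sigma)=\int_0^\infty\Big|\int(\varphi_t-\varphi_t(0))\,d\sigma\Big|^2t^{-3/2}dt\ge0.$$

Now suppose that $\|P_N-P\|\to0$. Fix $x$ and put $u_N(t)=\int e^{-t|x-y|^2}d(P_N-P)(y)$. Pairing with the unit vector $\varphi_t(x)$ shows that $\int_0^\infty u_N^2\,t^{-3/2}dt\to0$. Since $|u_N'(t)|\le2/t$, it follows that $u_N(t)\to0$ for every $t>0$.

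The constants and the functions $e^{-t|x-\cdot|^2}$ span an algebra of bounded continuous functions. It strongly separates points, since $e^{-|x-\cdot|^2}$ stays away from its value at $x$ outside each neighborhood of $x$. On a complete separable metric space, such an algebra determines weak convergence [6, Theorem 3.4.5(b)]. Hence $P_N\to P$ weakly. ■

## 6. Recovering a probability measure from its rank on a carrier

**Proof of Theorem 2.3.** By (9), $D(P,Q)=\|P-Q\|^2$. If this vanishes, part 3 of Proposition 5.1, applied to a constant sequence, gives $P=Q$. The other assertions follow from parts 1 and 2. ■

The next proof starts like the usual error analysis of Galerkin schemes for variational inequalities [7]. The discontinuity of $k$ and the heavy tails then require separate estimates.

**Proof of Theorem 2.2.** *Step 1: existence and uniqueness of $P_N$.* By (9), condition (2) is equivalent to
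$$\mathcal B(P_N-Q,P_N-P)=\int(\rho_{P_N}-\rho_P)\,d(Q-P_N)\le0\tag{13}$$
for all probability measures $Q$ on $E_N$.

View these measures as the simplex in $\mathbb R^{E_N}$, and let $\Pi$ be the Euclidean projection onto it. By Brouwer's theorem, the continuous map $Q\mapsto\Pi\big(Q+(\rho_Q-\rho_P)|_{E_N}\big)$ has a fixed point. Any fixed point satisfies (13). If $P_N$ and $P_N'$ are two solutions, we test each against the other and add. This gives $\|P_N-P_N'\|^2\le0$, so $P_N=P_N'$.

*Step 2: every atom of $P$ is one of the $x_i$.* Let $x$ be an atom, so that $x\in E$. By dominated convergence, the rank of $P-P(\{x\})\delta_x$ is continuous at $x$. Hence
$$|R_P(y)-R_P(x)|\to P(\{x\})>0\qquad\text{as }y\to x,\ y\ne x.$$
The point of the graph of $R_P|_E$ above $x$ is thus isolated, and belongs to every dense subset of the graph.

*Step 3: a comparison measure.* Let $\pi_N(x)$ be the point of $E_N$ nearest to $x$, with ties broken by the smallest index. Then $|\pi_N(x)|\le2|x|+|x_1|$, and $\pi_N(x)\to x$ for all $x\in E$. We claim that
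$$\sup_{y\in\mathbb H}\int|K(\pi_N(x)-y)-K(x-y)|\,dP(x)\to0.\tag{14}$$
Write $P=P_{\rm a}+P_{\rm c}$, with $P_{\rm a}$ purely atomic and $P_{\rm c}$ atomless. By (4), for every $r>0$ the supremum is at most
$$2P_{\rm a}(\mathbb H\setminus E_N)+2\sup_yP_{\rm c}(B_r(y))+2\int\min\big(1,|\pi_N(x)-x|/r\big)\,dP_{\rm c}(x).$$
As $N\to\infty$, the first term tends to zero by Step 2, and the third by dominated convergence. The second tends to zero with $r$, because
$$P_{\rm c}(B_r(y))^2\le(P_{\rm c}\otimes P_{\rm c})\{|x-x'|<2r\}$$
and $P_{\rm c}\otimes P_{\rm c}$ gives no mass to the diagonal. This proves (14).

*Step 4: convergence.* Write $\pi_N\mu$ for the image of $\mu$ under $\pi_N$, and let $d_N=\|P_N-P\|$. Taking $Q=\pi_NP$ in (13) gives
$$d_N^2\le\mathcal B(\pi_NP-P,P_N-P).\tag{15}$$
For positive $\mu,\nu\in\mathcal M$, the bounds (8) and the Cauchy–Schwarz inequality for the symmetric part of $\mathcal B$ give
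$$0\le\mathcal B(\mu,\nu)\le\mathcal B(\mu,\nu)+\mathcal B(\nu,\mu)\le2\|\mu\|\|\nu\|,\qquad\|\mu\|\le\sqrt2\int|x|^\beta d\mu.\tag{16}$$

Fix $\varepsilon>0$. Split $P=P'+P''$ into its restrictions to $\{|x|\le L\}$ and $\{|x|>L\}$. By (16) and the bound on $|\pi_N|$, we can choose $L$ so that $\|P''\|+\|\pi_NP''\|\le\varepsilon$ for all $N$. Then (16) yields
$$|\mathcal B(\pi_NP''-P'',P_N-P)|\le2\varepsilon(\|P_N\|+\|P\|)\le2\varepsilon(d_N+2\|P\|).$$
For $|x|\le L$ and all $x',y$, we have
$$|k(x',y)-k(x,y)|\le2|v(x')-v(x)|+L^{2\beta}|K(x'-y)-K(x-y)|.$$
Dominated convergence and (14) therefore give
$$|\mathcal B(\pi_NP'-P',P_N-P)|\le2\sup_y\int|k(\pi_N(x),y)-k(x,y)|\,dP'(x)\to0.$$
Inserting both estimates in (15), we find $d_N^2\le2\varepsilon(d_N+2\|P\|)+o(1)$. Since $\varepsilon$ is arbitrary, $d_N\to0$. Part 3 of Proposition 5.1 shows that $P_N\to P$ weakly. ■

## 7. Optimality of the moment exponent

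We need a non-zero signed measure of total mass zero whose rank vanishes on its own support. This is a signed analogue, for the kernel $x/|x|$, of the reflectionless measures studied for Riesz transforms (see [15]). We place its mass at the origin and on spheres with radii in geometric progression. The weights must then solve a one-sided Toeplitz system, which we treat by the classical Wiener–Hopf method [11].

**Proof of Theorem 2.4.** It suffices to treat finite $n$. Indeed, if $n=\infty$, choose a finite $n'$ with $\beta_{n'}>p$ and embed $\mathbb R^{n'}$ in $\mathbb H$ by a linear isometry. This preserves the ranks at points of $\mathbb R^{n'}$.

*Step 1: the symbol.* For a unit vector $e$ and $r>0$, let $\bar q(r)=\int q(re,y)\,d\omega_1(y)$. This function is continuous, as $\omega_1$ has no atoms, and $0\le\bar q(r)\le2\min(1,1/r)$. By symmetry, the rank of $\omega_s-\delta_0$ vanishes at $0$, and
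$$R_{\omega_s-\delta_0}(x)=-\bar q(|x|/s)\,K(x),\qquad x\ne0.\tag{17}$$
Lemma 5.2 with $\ell=0$ reads
$$s_n\int_{\mathbb R}\bar q(e^t)e^{wt}dt=M_0(w),\qquad 0<\operatorname{Re}w<1.$$

For a mesh $\eta>0$, define
$$F(\zeta)=\sum_{m\in\mathbb Z}\bar q(e^{m\eta})\,\zeta^m .$$
This series has real coefficients and is holomorphic in $1<|\zeta|<e^\eta$. For $0<b<1$, the function $\bar q(e^t)e^{bt}$ is continuous and decays exponentially at both ends. Its Fourier transform is $O(|\tau|^{-n})$ by (7), and $n\ge2$. Poisson's summation formula therefore applies:
$$F(e^{\eta w})=\frac1{\eta s_n}\sum_{j\in\mathbb Z}M_0\Big(w+\frac{2\pi ij}\eta\Big),\qquad0<\operatorname{Re}w<1.\tag{18}$$

*Step 2: a zero of the symbol.* By (18) and part 1 of Lemma 5.4, $\operatorname{Re}F>0$ on the circle $|\zeta|=e^{\eta\beta}$. By part 2, we can fix $\eta$ so small that $\operatorname{Re}M_0(p+i\tau)<0$ whenever $|\tau|\ge\pi/\eta$. Taking $w=p+i\pi/\eta$ in (18), we obtain
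$$F(-e^{\eta p})<0<F(-e^{\eta\beta}).$$
So $F$ has a real zero $\zeta_0$ with $e^{\eta p}<|\zeta_0|<e^{\eta\beta}$.

*Step 3: the weights.* Choose $|\zeta_0|<r_1<e^{\eta\beta}<r_2<e^\eta$ so that $\operatorname{Re}F>0$ for $r_1<|\zeta|<r_2$. On this annulus, split the Laurent series of the principal logarithm as $\log F=L_++L_-$, where $L_+$ contains the non-negative powers. Then $L_+$ is holomorphic in $|\zeta|<r_2$ and has real coefficients. The function $L_-$ is holomorphic in $|\zeta|>r_1$ and vanishes at infinity. Define real numbers $a_j$ by
$$a(\zeta):=\frac{e^{-L_+(\zeta)}}{\zeta-\zeta_0}=\sum_{j\ge0}a_j\zeta^j\qquad(|\zeta|<|\zeta_0|).$$
We have $a_0\ne0$ and $\sum_j|a_j|e^{j\eta p}<\infty$.

Since $F(\zeta_0)=0$, the product $Fa$ extends holomorphically to $1<|\zeta|<r_2$. On $r_1<|\zeta|<r_2$ it equals $e^{L_-(\zeta)}/(\zeta-\zeta_0)$. Hence it extends to all of $|\zeta|>1$ and vanishes at infinity, so its Laurent series contains only negative powers. Computing the coefficients in $1<|\zeta|<|\zeta_0|$ gives
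$$\sum_{j\ge0}a_j\,\bar q\big(e^{(m-j)\eta}\big)=0\qquad\text{for all }m\ge0.\tag{19}$$

*Step 4: the measures.* Let
$$\sigma=\sum_{j\ge0}a_j\big(\omega_{e^{j\eta}}-\delta_0\big).$$
This signed measure is finite and non-zero, has total mass zero, and satisfies $\int|x|^pd|\sigma|<\infty$. By (17) and (19), $R_\sigma$ vanishes on the closed set $\{0\}\cup\bigcup_{m\ge0}e^{m\eta}S^{n-1}$, which contains the support of $\sigma$. The measures $\sigma^+$ and $\sigma^-$ have the same mass. Dividing them by this mass gives $P$ and $Q$. ■

**Example 7.1.** For $n=3$, one has $\bar q(r)=1-2r/3$ for $r\le1$ and $\bar q(r)=1/(3r^2)$ for $r\ge1$. With $e^\eta=2$,
$$F(\zeta)=\frac{\zeta(4\zeta+5)}{3(\zeta-1)(2\zeta-1)(4-\zeta)},$$
and the coefficients of $5(4-\zeta)/(\zeta+\frac54)$ solve (19). Thus the rank of
$$16(\omega_1-\delta_0)+21\sum_{j\ge1}\big(-\tfrac45\big)^j(\omega_{2^j}-\delta_0)$$
vanishes on its support. This measure has moments of all orders below $\log_2\frac54\approx0.322$, while $\beta_3=1/3$.

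## 8. Localization to thick sets

The carrier in Section 7 is Lebesgue-null. On a thick set, the derivatives of the rank are available too, and no moment is needed. The proof combines (1) with two classical tools: the locality of weak derivatives and the balayage proof of the domination principle. For related rigidity arguments, see [3, 16].

**Proof of Theorem 2.5.** The derivatives of $K$ of order $j\le n-1$ are $O(|x|^{-j})$, and $K\in W^{n-1,1}_{\rm loc}$. By Fubini's theorem, $R_P\in W^{n-1,1}_{\rm loc}$, and its weak derivatives are obtained under the integral sign. We have $\gamma_n\nabla\cdot K=\gamma_n(n-1)/|x|=G_{n-1}$. Section 4.2 then gives
$$\gamma_n\nabla\cdot R_P=G_{n-1}*P,\qquad\mathscr D_nR_P=G_\alpha*P\quad\text{almost everywhere}.\tag{20}$$
The gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on the zero set of that function. By iteration, two ranks that agree almost everywhere on $E$ have the same weak derivatives up to order $n-1$ almost everywhere on $E$. This proves the first assertion.

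We next show that, for every finite positive measure $\nu$,
$$G_\alpha*P\le G_\alpha*\nu\ \text{ a.e. on }E\quad\Longrightarrow\quad G_\alpha*P\le G_\alpha*\nu\ \text{ on }\mathbb R^n.\tag{21}$$
Let $A=\{G_\alpha*P\le G_\alpha*\nu\}$, a Borel set with $|E\setminus A|=0$. The density of $X_1-X_0$ is bounded below on the unit ball. Scaling therefore gives
$$\mathbb P^y(T_A\le r^\alpha)\ge\mathbb P^y(X_{r^\alpha}\in A)\ge c\,r^{-n}|E\cap B_r(y)|.$$
By the hypothesis on $E$ and fact (b), $\mathbb P^y(T_A=0)=1$ for $P$-almost every $y$. For these $y$, the right side of (c) equals $G_\alpha(x-y)$. Moreover, the right-continuity in (a) implies that $X_{T_A}\in A$ almost surely on $\{T_A<\infty\}$. Integrating (c) against $dP(y)$ and using (a), we get
$$(G_\alpha*P)(x)=\mathbb E^x[(G_\alpha*P)(X_{T_A});T_A<\infty]\le\mathbb E^x[(G_\alpha*\nu)(X_{T_A});T_A<\infty]\le(G_\alpha*\nu)(x).$$
This proves (21).

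By (20) and (21), the infimum defining $\operatorname{Env}(\mathbb I_E\mathscr D_nR_P)$ is attained at $\nu=P$. The envelope thus equals $G_\alpha*P$, which is $\mathscr D_nR_P$ almost everywhere on $\mathbb R^n$. Now (3) follows from (1).

Finally, let $n\ge4$ and let $Q$ be a probability measure with $R_Q=R_P$ almost everywhere on $E$. By (20) and (21), $G_\alpha*P\le G_\alpha*Q$ everywhere. Since $|E|>0$, (20) also provides a point $x$ with $(G_{n-1}*P)(x)=(G_{n-1}*Q)(x)<\infty$. Here $n-1-\alpha>0$, so $G_{n-1}=G_{n-1-\alpha}*G_\alpha$ with $G_{n-1-\alpha}$ strictly positive. It follows that $G_\alpha*P=G_\alpha*Q$ almost everywhere. By (20) and (1), $P=Q$. ■

## Appendix A: Auxiliary proofs for Section 5

**Proof of Lemma 5.2.** Let $I(x)$ denote the integral. It converges absolutely by (8), and $I(sx)=s^{-w}I(x)$ for $s>0$. Fix a unit vector $e$. Since $1+|y|-|e-y|=\int_0^1q(se,y)\,ds$, Fubini's theorem gives
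$$\frac{I(e)}{1-w}=\int_{\mathbb R^n}(1+|y|-|e-y|)\,|y|^{-w}\,Y(K(y))\,\frac{dy}{|y|^n}.$$
Let $c_n>0$ be defined by $|z|=c_n\int_{S^{n-1}}|(z,\theta)|\,d\theta$. Then
$$1+|y|-|e-y|=4c_n\int_{S^{n-1}}\min\big((e,\theta)_+,(y,\theta)_+\big)\,d\theta.$$
For $a,b\ge0$, we also have
$$\int_0^\infty\min(a,rb)\,r^{-w-1}dr=\frac{a^{1-w}b^w}{w(1-w)}.$$
Passing to polar coordinates in $y$, we find
$$I(e)=\frac{4c_n}w\int_{S^{n-1}}(e,\theta)_+^{1-w}\int_{S^{n-1}}(\theta,\theta')_+^w\,Y(\theta')\,d\theta'\,d\theta.\tag{22}$$

For $\operatorname{Re}z>\ell$, apply (5) to $f(t)=t_+^z$. The Beta integral and the duplication formula give $\int(\theta,\theta')_+^zY(\theta')\,d\theta'=\lambda_\ell(z)Y(\theta)$, where
$$\lambda_\ell(z)=\frac{\pi^{\frac{n-1}2}\,\Gamma(z+1)\,\Gamma(\frac{z-\ell+1}2)}{2^\ell\,\Gamma(z-\ell+1)\,\Gamma(\frac{z+\ell+n}2)}=\frac{\pi^{n/2}\,\Gamma(z+1)}{2^z\,\Gamma(1+\frac{z-\ell}2)\,\Gamma(\frac{z+\ell+n}2)}.$$
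By analytic continuation, this holds for $\operatorname{Re}z>0$. So (22) becomes
$$I(e)=\frac{4c_n}{w}\,\lambda_\ell(w)\,\lambda_\ell(1-w)\,Y(e).$$
The reflection formula and the identity $2\sin\frac{\pi(\ell-w)}2\sin\frac{\pi(\ell-1+w)}2=\sin\pi w$ give
$$\Gamma(1+w)\Gamma(2-w)=\frac{\pi w(1-w)}{\sin\pi w},\qquad\frac1{\Gamma(1+\frac{w-\ell}2)\,\Gamma(1+\frac{1-w-\ell}2)}=\frac{\sin\pi w}{2\pi^2}\,\Gamma\big(\tfrac{\ell-w}2\big)\Gamma\big(\tfrac{\ell-1+w}2\big).$$
Substituting, we obtain the stated formula with $C_n=c_n\pi^{n-1}$. ■

**Proof of Lemma 5.3.** Consider
$$U(t,\tau)=\tfrac12h(t-1)-\sum_{j\ge0}(-1)^jh(t+j)$$
on the quadrant $\{t>1,\ \tau>0\}$. The series converges locally uniformly and $h(t+j)=-\operatorname{Im}(t+j+i\tau)^{-1}$, so $U$ is harmonic. It extends continuously to the half-line $\{t=1,\ \tau>0\}$, where
$$U(1,\tau)=\frac12\sum_{j\in\mathbb Z}\frac{(-1)^j\tau}{j^2+\tau^2}=\frac\pi{2\sinh\pi\tau}>0.$$
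The terms $h(t+j)$ decrease in $j$, so $U(t,\tau)\ge-\tau/(t^2+\tau^2)$. This lower bound tends to zero at infinity and at every boundary point $(t,0)$ with $t\ge1$. Thus $\liminf U\ge0$ at every boundary point, including infinity. The minimum principle gives $U\ge0$. ■
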